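# On the Existence of Universally Optimal Tests for Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tester receives $n$ copies of an unknown quantum state and decides whether the state has a given property. For distributions on a finite alphabet, Hoeffding showed that one test has the best error exponent against all alternatives at once, whatever the property. We prove that a quantum property has such a test if and only if its closure depends only on the spectrum. We also compute the factor by which the best single tester falls short. For identity testing, it is exactly the condition number of the reference state. If the unknown states have condition number at most $\kappa$, it is at most $\kappa\log\kappa/(\kappa-1)$ for every property, with equality for two-sample testing. Finally, we show that no consistent tomography procedure, covariant or not, dominates Keyl's on full-rank states.

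## 1 Introduction

A quantum state in dimension $d\ge2$ is a positive semidefinite $d\times d$ matrix of trace one. It is the quantum counterpart of a probability distribution, and its copies play the role of samples. We consider $K\ge1$ sources with unknown states $\rho_1,\dots,\rho_K$, and we identify the tuple $\rho=(\rho_k)$ with $\rho_1\otimes\dots\otimes\rho_K$. Let $\mathcal S$ be the set of these tuples and $\mathcal S_+$ the set of those of full rank.

A *property* is any nonempty set $F\subseteq\mathcal S$. A *tester* receives $n$ copies of each source, measures them jointly, and accepts or rejects. It is described by a sequence $T=(T_n)$ of operators $0\preceq T_n\preceq I$, and it accepts with probability $\operatorname{Tr}(T_n\rho^{\otimes n})$. We call it *valid* for $F$ if
$$\liminf_{n\to\infty}\operatorname{Tr}(T_n\sigma^{\otimes n})>0\qquad\text{for all }\sigma\in F .$$
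This includes all tests of a fixed level. The testers we construct accept every $\sigma\in F$ with probability tending to one. The quality of a tester at an alternative $\rho$ is its *error exponent*
$$E_T(\rho)=\liminf_{n\to\infty}-\tfrac1n\log\operatorname{Tr}(T_n\rho^{\otimes n}).$$

**Main example: identity testing.** Here $K=1$ and $F=\{\sigma\}$ for a known reference state $\sigma$. This task is also called state certification (Bădescu et al., 2019).

**Other examples.** In *two-sample testing*, $K=2$ and $F=\{\sigma:\sigma_1=\sigma_2\}$. With $K=1$, one can test whether a bipartite state is separable, whether it is a product, or whether the mean of an observable is below a threshold.

A set is *spectral* if it is invariant under $(\sigma_k)\mapsto(U_k\sigma_kU_k^*)$ for all unitaries $U_1,\dots,U_K$. Conditions on the rank, the purity or the entropy define spectral sets.

**Notation.** We write $\operatorname{cl}F$ for the closure of $F$, $\bar X=X/\operatorname{Tr}X$, and $\|\sigma-\rho\|^2=\sum_k\operatorname{Tr}(\sigma_k-\rho_k)^2$. The condition number of a tuple is $\kappa(\rho)=\max_k\lambda_{\max}(\rho_k)/\lambda_{\min}(\rho_k)\in[1,\infty]$. For $1<\kappa<\infty$, let
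$$\mathcal S_\kappa=\{\rho\in\mathcal S:\kappa(\rho)\le\kappa\},\qquad c(\kappa)=\frac{\kappa\log\kappa}{\kappa-1}.$$

The relative entropy is $D(\sigma\|\rho)=\operatorname{Tr}\sigma(\log\sigma-\log\rho)$ if the range of $\sigma$ lies in that of $\rho$, and $+\infty$ otherwise. It is additive over sources, jointly lower semicontinuous, and continuous in $\sigma$ when $\rho\in\mathcal S_+$. Pinsker's inequality gives $D(\sigma\|\rho)\ge\|\sigma-\rho\|^2/2$.

### 1.1 Testing classical distributions

On a finite alphabet, no valid test has an exponent larger than $\inf_{q\in F}\mathrm{KL}(q\|p)$ at a distribution $p$ of full support. The test that accepts when the empirical distribution is close to $F$ attains this value at every such $p$ (Hoeffding, 1965). Knowing the alternative in advance therefore brings no advantage, whatever the property.

### 1.2 Testing quantum states

**Oracle exponent.** For $\rho\in\mathcal S$, define
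$$E^\star_F(\rho)=\min_{\sigma\in\operatorname{cl}F}D(\sigma\|\rho).$$
This function is lower semicontinuous, because $\operatorname{cl}F$ is compact. It is the best exponent of a tester designed for $\rho$.

**Theorem 1** (Ogawa and Nagaoka, 2000; Bjelaković et al., 2005). *Let $\rho\in\mathcal S_+$. Every valid tester satisfies $E_T(\rho)\le E^\star_F(\rho)$. For every $\varepsilon>0$, some tester accepts each $\sigma\in F$ with probability tending to one and satisfies $E_T(\rho)\ge E_F^\star(\rho)-\varepsilon$.*

**Complexity and difficulty ratio.** We use the terminology that Degenne (2023) introduced for bandit identification. A similar criterion for classical testing is due to Feder and Merhav (2002).

A property *admits a complexity* if one valid tester satisfies $E_T=E^\star_F$ on all of $\mathcal S_+$. The *difficulty ratio* of a tester on $\mathcal D\subseteq\mathcal S_+$ is the smallest $R\in[1,\infty]$ such that $E_T\ge E^\star_F/R$ on $\mathcal D$. We denote by $R^\star(F,\mathcal D)$ the infimum of this ratio over valid testers, and we set $R^\star(F)=R^\star(F,\mathcal S_+)$. At high confidence, this is the worst-case factor by which the number of copies must grow when the alternative is unknown.

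**Earlier results.** The spectrum of a state can be estimated at the optimal exponential rate (Keyl and Werner, 2001). In contrast, Berta et al. (2021) and Mosonyi et al. (2022) construct sets of alternatives whose oracle exponents cannot be attained together. Grootveld et al. (2025) study quantum analogues of Hoeffding's test and give exponentially consistent identity and two-sample testers.

The closest result is due to Ferrezuelo-Oteo, Vazquez-Vilar and Koch (2026). They prove that identity testing has no complexity unless $\sigma=I/d$. To our knowledge, two questions remained open. Which properties admit a complexity? How large is the difficulty ratio when there is none?

### 1.3 Contributions and outline

- Section 2 describes a plug-in tester and compares its exponent with the relative entropy.
- Section 3 gives lower bounds on the difficulty ratio that apply to every property.
- Section 4 shows that $R^\star(\{\sigma\})=\kappa(\sigma)$ and $\max_FR^\star(F,\mathcal S_\kappa)=c(\kappa)$. Two-sample testing attains the value $c(\kappa)$.
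- Section 5 proves our main result: $F$ admits a complexity if and only if $\operatorname{cl}F$ is spectral. No smoothness or convexity is assumed. We also show that an identity tester for $\sigma\ne I/d$ is suboptimal at almost every alternative, and that Keyl's tomography procedure is undominated.

## 2 Plug-in testers

**Keyl's divergence.** Suppose first that $K=1$. Let $\rho\in\mathcal S_+$, and work in an eigenbasis of $\sigma$ with eigenvalues $x_1\ge\dots\ge x_d$. Set $x_{d+1}=0$. Let $\Delta_m$ be the $m$-th leading principal minor of $\rho$ in this basis, with $\Delta_0=1$, and let $p_m=\Delta_m/\Delta_{m-1}$. Define
$$D_R(\sigma\|\rho)=\sum_{m=1}^d x_m\log\frac{x_m}{p_m}=\sum_{m=1}^d\big[x_m\log x_m-(x_m-x_{m+1})\log\Delta_m\big].$$
The second expression shows that the choice of ordered eigenbasis does not matter. If $\rho=LL^*$ is the Cholesky factorization, with $L$ lower triangular, then $p_m=L_{mm}^2$. For $K>1$, we sum $D_R$ over the sources.

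**Theorem 2** (Keyl, 2006; O'Donnell and Wright, 2016). *There is a measurement on $n$ copies whose outcome $\hat\rho_n\in\mathcal S$ has the following two properties.*

1. *For every $\rho\in\mathcal S$, $\mathbb E_\rho\|\hat\rho_n-\rho\|^2\le K(4d-3)/n$.*
2. *For every $\rho\in\mathcal S_+$, $\hat\rho_n$ obeys a large deviation principle with rate function $D_R(\cdot\|\rho)$. In particular, for every closed set $G$,*
$$\liminf_n-\tfrac1n\log\mathbb P_\rho(\hat\rho_n\in G)\ge\min_{\sigma\in G}D_R(\sigma\|\rho).$$

The cited results concern $K=1$. The general case follows by measuring the sources independently.

**Lemma 3.** *The plug-in tester, which accepts when $\hat\rho_n$ is within distance $n^{-1/4}$ of $F$, is valid. On $\mathcal S_+$ it satisfies $E_T(\rho)\ge\min_{\sigma\in\operatorname{cl}F}D_R(\sigma\|\rho)$.*

*Proof.* By Markov's inequality, it rejects a state of $F$ with probability $O(n^{-1/2})$. For any $r>0$, its acceptance region eventually lies in the closed $r$-neighborhood of $F$. Apply Theorem 2 to that neighborhood and let $r\to0$, using compactness and the lower semicontinuity of the rate function. ∎

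**Comparison with the relative entropy.** The next lemma is proved in Appendix A. Section 4 shows that both constants are sharp.

**Lemma 4.** *Let $\sigma\in\mathcal S$ and $\rho\in\mathcal S_+$.*

1. *There is a tuple $\sigma'=(U_k\sigma_kU_k^*)$, with each $U_k$ unitary, such that $D(\sigma'\|\rho)\le D_R(\sigma\|\rho)$.*
2. *If $\sigma\in\mathcal S_+$, then $D(\sigma\|\rho)\le\kappa(\sigma)\,D_R(\sigma\|\rho)$.*
3. *If $\rho\in\mathcal S_\kappa$, then $D(\sigma\|\rho)\le c(\kappa)\,D_R(\sigma\|\rho)$.*

## 3 General lower bounds

Our bounds use validity at one state to constrain the exponents at a whole family of alternatives, as in the bandit lower bounds of Degenne (2023). There the constraint comes from a shared sampling budget. Here it comes from subharmonicity, for which we refer to Ransford (1995).

For $X\succeq0$, let
$$u_T(X)=\limsup_n\tfrac1n\log\operatorname{Tr}(T_nX^{\otimes n}).$$
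Three facts follow from the definition.

- For $X\neq0$, $u_T(X)=\log\operatorname{Tr}X-E_T(\bar X)$.
- If $X\preceq e^sY$, then $u_T(X)\le u_T(Y)+s$.
- If $T$ is valid, then $u_T=0$ on $F$.

For a valid tester, the last two facts show that $u_T$ is finite and continuous on positive definite matrices. Hence $E_T$ is continuous on $\mathcal S_+$.

An *analytic family* is a map $z\mapsto\rho_z=\bigotimes_kA_k(z)A_k(z)^*$, where each $A_k$ is a matrix of entire functions with $d$ rows and any number of columns. A *Poisson measure* is the harmonic measure, seen from $0$, on the boundary of an open disc that contains $0$.

**Theorem 5.** *For every tester, every analytic family and every Poisson measure $\omega$,*
$$u_T(\rho_0)\le\int u_T(\rho_z)\,d\omega(z).\tag{1}$$
*Suppose also that $T$ is valid, that $\rho_0\succeq\sigma$ for some $\sigma\in F$, and that $\rho_z$ never vanishes. Then*
$$\int E_T(\bar\rho_z)\,d\omega(z)\le\int\log\operatorname{Tr}\rho_z\,d\omega(z).\tag{2}$$

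*Proof.* Let $A=\bigotimes_kA_k$. The quantity $\operatorname{Tr}(T_n\rho_z^{\otimes n})$ is the squared Frobenius norm of $T_n^{1/2}A(z)^{\otimes n}$, so it is a sum of squared moduli of entire functions. Its logarithm is therefore subharmonic or identically $-\infty$. For every $n$,
$$\tfrac1n\log\operatorname{Tr}(T_n\rho_0^{\otimes n})\le\int\tfrac1n\log\operatorname{Tr}(T_n\rho_z^{\otimes n})\,d\omega(z).$$
The integrand is at most $\log\operatorname{Tr}\rho_z$, which is bounded above on the circle. The reverse Fatou lemma gives (1). Inequality (2) follows because $u_T(\rho_0)\ge u_T(\sigma)=0$. ∎

Mosonyi et al. (2022) and Frenkel et al. (2025) bound composite exponents by combining alternatives through matrix geometric means. Theorem 5 is a complex interpolation inequality of a similar kind; see Sutter et al. (2017) for other uses of interpolation. We apply it to two families. The first rotates an alternative around a state of $F$.

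**Theorem 6.** *Let $T$ be valid for $F$, let $\sigma\in F$ and let $\rho\in\mathcal S_+$. For $|z|=1$, let $\rho^{(z)}$ be obtained by conjugating each $\rho_k$ with $U_z=\operatorname{diag}(z,z^2,\dots,z^d)$, written in an ordered eigenbasis of $\sigma_k$. Then*
$$\frac1{2\pi}\int_0^{2\pi}E_T\big(\rho^{(e^{i\theta})}\big)\,d\theta\le D_R(\sigma\|\rho).$$
*Moreover, $D(\sigma\|\rho^{(z)})$, $D_R(\sigma\|\rho^{(z)})$ and $\kappa(\rho^{(z)})$ do not depend on $z$.*

*Proof.* The last claim holds because the diagonal unitary $U_z$ commutes with $\sigma_k$ and preserves principal minors.

For each source, write $\rho_k=LL^*$ in that basis. Set $A_k(z)_{ij}=z^{i-j}L_{ij}$ for $i\ge j$, and $A_k(z)_{ij}=0$ otherwise. On the unit circle $A_k(z)=U_zLU_z^*$, so $\rho_z=\rho^{(z)}$. At the center, $A_k(0)A_k(0)^*=\operatorname{diag}(p_1,\dots,p_d)$. By (1), it suffices to prove that $u_T(\rho_0)\ge-D_R(\sigma\|\rho)$.

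The matrices $\rho_0$ and $\sigma$ are diagonal in the same basis. Fix $\varepsilon>0$, and let $G_n$ be the set of basis strings $w$ such that
$$\rho_0^{\otimes n}(w)\ge e^{-n(D_R(\sigma\|\rho)+\varepsilon)}\sigma^{\otimes n}(w).$$
By the law of large numbers, $\sigma^{\otimes n}(G_n)\to1$. The diagonal entries of $T_n$ lie in $[0,1]$, so
$$\operatorname{Tr}(T_n\rho_0^{\otimes n})\ge e^{-n(D_R(\sigma\|\rho)+\varepsilon)}\big(\operatorname{Tr}(T_n\sigma^{\otimes n})-\sigma^{\otimes n}(G_n^c)\big).$$
By validity, the last factor has a positive lower limit. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

For identity testing with $\sigma\neq I/d$, Ferrezuelo-Oteo et al. (2026) show that some alternative not commuting with $\sigma$ has exponent at most $D_R$. Theorem 6 bounds an average, which is what we need to rule out dominance in Section 5.4.

For a general property, the circle of Theorem 6 may enter $F$, where the oracle exponent vanishes. Our second family stays almost entirely on one side of the boundary of $F$.

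Call a tuple $(N_k)$ of Hermitian matrices a *normal* at $\sigma\in\operatorname{cl}F$ if $\operatorname{Tr}(\sigma_kN_k)=0$ for all $k$ and, for some constant $C$,
$$\sum_k\operatorname{Tr}(N_k\tau_k)\le C\|\tau-\sigma\|^2\qquad\text{for all }\tau\in\operatorname{cl}F.\tag{3}$$
Let $N=\sum_kN_k$, where $N_k$ acts on source $k$, and define
$$V=\operatorname{Tr}(\sigma N^2),\qquad B=\int_0^1\operatorname{Tr}(\sigma^\alpha N\sigma^{1-\alpha}N)\,d\alpha .$$
Thus $V$ is the variance of the observable $N$, and $B$ is its Kubo–Mori variance.

**Theorem 7.** *For every normal with $V>0$, we have $R^\star(F)\ge V/B$, where $V/0=\infty$. If some $N_k$ does not commute with $\sigma_k$, then $V>B$.*

*Proof.* Let $T$ be a valid tester with finite difficulty ratio $R$ on $\mathcal S_+$. Set $A_k(z)=e^{zN_k/2}\sigma_k^{1/2}$, so that $\rho_z=e^{zN/2}\sigma e^{\bar zN/2}$.

These matrices may be singular, and $\sigma$ need not belong to $F$. We therefore first use
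$$\rho_z^\eta=\bigotimes_k\big(A_k(z)A_k(z)^*+\eta I\big),\qquad\eta>0 .$$
This is an analytic family, obtained by appending the columns $\sqrt\eta I$ to each $A_k$. Since $\sigma\in\operatorname{cl}F$, some $\tau\in F$ satisfies $\tau\preceq\rho_0^\eta$. Apply (2), use $E_T\ge E_F^\star/R$, and let $\eta\to0$. Fatou's lemma and the lower semicontinuity of $E_F^\star$ give, for every Poisson measure,
$$\int E_F^\star(\bar\rho_z)\,d\omega\le R\int\log\operatorname{Tr}\rho_z\,d\omega.\tag{4}$$

Write $t=\operatorname{Re}z$ and $t_+=\max(t,0)$. Appendix B proves that, as $z\to0$,
$$\log\operatorname{Tr}\rho_z=\tfrac12Vt^2+O(|z|^3),\qquad E_F^\star(\bar\rho_z)\ge\big(RV-\tfrac12R^2B\big)t_+^2-O(|z|^3).\tag{5}$$

Fix $a\in(0,1)$, and let $\omega$ be the Poisson measure of the disc $|z-\varepsilon a|<\varepsilon$. We have $\int z\,d\omega=\int z^2d\omega=0$. On the circle, $|z|^2=\varepsilon^2(1-a^2)+2\varepsilon at$. Therefore
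$$\int t^2\,d\omega=\tfrac12\int|z|^2\,d\omega=\tfrac12\varepsilon^2(1-a^2).$$
Also $t\ge-\varepsilon(1-a)$ on the circle. The ratio $q(a)=\int t_+^2d\omega\big/\int t^2d\omega$ does not depend on $\varepsilon$, and
$$1-\frac{2(1-a)}{1+a}\le q(a)\le1 .$$
Insert (5) in (4), divide by $R\int t^2d\omega$, and let $\varepsilon\to0$. This gives $(V-RB/2)\,q(a)\le V/2$. Letting $a\to1$ yields $V\le RB$, which proves the first claim.

For the second claim, work in an eigenbasis of $\sigma$ with eigenvalues $(y_i)$. Then
$$V=\sum_{i,j}\frac{y_i+y_j}2|N_{ij}|^2,\qquad B=\sum_{i,j}|N_{ij}|^2\int_0^1y_i^\alpha y_j^{1-\alpha}d\alpha .$$
By the arithmetic–geometric mean inequality, the integral is at most $(y_i+y_j)/2$, and strictly less when $y_i\ne y_j$. Hence $V>B$ unless $[N,\sigma]=0$. The partial trace of $[N,\sigma]$ over all sources except $k$ is $[N_k,\sigma_k]$, which completes the proof. ∎

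Hayashi (2002) found the corresponding gap between two Fisher informations in one-parameter estimation, where it separates two notions of consistency. Theorem 7 requires only validity, and it allows singular states and irregular sets.

## 4 The size of the difficulty ratio

### 4.1 Upper bounds

**Theorem 8.** *For every property $F$ and every $\kappa>1$,*
$$R^\star(F)\le\sup_{\sigma\in F}\kappa(\sigma),\qquad R^\star(F,\mathcal S_\kappa)\le c(\kappa).$$
*The plug-in tester meets all these bounds simultaneously.*

*Proof.* A finite bound on $\kappa(\sigma)$ extends from $F$ to $\operatorname{cl}F$. Combine Lemma 3 with parts 2 and 3 of Lemma 4. ∎

### 4.2 Matching lower bounds

**Theorem 9.** *Let $1<\kappa<\infty$.*

1. *For identity testing, $R^\star(\{\sigma\})=\lambda_{\max}(\sigma)/\lambda_{\min}(\sigma)$. This is infinite when $\sigma$ is singular.*
2. *For identity testing with $\kappa(\sigma)=\kappa$, $R^\star(\{\sigma\},\mathcal S_\kappa)=c(\kappa)$.*
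3. *For two-sample testing, $R^\star(F,\mathcal S_\kappa)=c(\kappa)$. In particular, $R^\star(F)=\infty$.*

*Proof.* Theorem 8 gives the upper bounds. Let $R$ be the difficulty ratio of a valid tester on the relevant set of alternatives, and suppose that it is finite. In parts 1 and 2, Theorem 6 gives $D(\sigma\|\rho)\le R\,D_R(\sigma\|\rho)$ for every $\rho$ in that set. We work in an ordered eigenbasis $e_1,\dots,e_d$ of $\sigma$.

*Part 1.* Let $v$ be a unit vector with $v_1,v_d\ne0$, and let $\rho$ be the normalization of $I-(1-\varepsilon)vv^*$. Before normalization, the determinant is $\varepsilon$ and the other leading minors lie in $[|v_d|^2,1]$. As $\varepsilon\to0$,
$$D(\sigma\|\rho)=\langle v,\sigma v\rangle\log\tfrac1\varepsilon+O(1),\qquad D_R(\sigma\|\rho)=x_d\log\tfrac1\varepsilon+O(1).$$
Hence $\langle v,\sigma v\rangle\le Rx_d$. Letting $v\to e_1$ gives $x_1\le Rx_d$.

*Part 2.* Let $\sigma^\theta\in\mathcal S_\kappa$ be the conjugate of $\sigma$ by the rotation of angle $\theta$ in the plane $(e_1,e_d)$. Set $s=\sin^2\theta$. For $m<d$, its leading minors are $\Delta_m=(1-s(1-1/\kappa))\,x_1\cdots x_m$. Thus
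$$D(\sigma\|\sigma^\theta)=(x_1-x_d)\,s\log\kappa,\qquad D_R(\sigma\|\sigma^\theta)=-(x_1-x_d)\log\big(1-s(1-1/\kappa)\big).$$
The ratio of these quantities tends to $c(\kappa)$ as $\theta\to0$.

*Part 3.* Take a single-source state $\sigma$ with condition number $\kappa$. Apply Theorem 6 to $(\sigma,\sigma)\in F$ and $\rho=(\sigma^\theta,\sigma^{-\theta})$, using the same basis for both sources. The function $E_F^\star$ is invariant under simultaneous conjugation, so $E_F^\star(\rho)\le2R\,D_R(\sigma\|\sigma^\theta)$.

By the Gibbs variational principle,
$$E_F^\star(\rho)=\min_\tau\big[D(\tau\|\sigma^\theta)+D(\tau\|\sigma^{-\theta})\big]=-2\log\operatorname{Tr}\exp\tfrac12\big(\log\sigma^\theta+\log\sigma^{-\theta}\big).$$
The matrix in the exponential equals $\log\sigma-s\log\kappa\,(e_1e_1^*-e_de_d^*)$. Hence $E_F^\star(\rho)=2(x_1-x_d)s\log\kappa+O(s^2)$. Letting $\theta\to0$ gives $R\ge c(\kappa)$. ∎

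The proof of part 2 also applies to a singleton property with several sources: rotate a source of condition number $\kappa$ and leave the others unchanged. Thus $\max_FR^\star(F,\mathcal S_\kappa)=c(\kappa)$ for all $K$ and $d$.

Logarithmic growth also occurs for separability, product testing and nontrivial observable thresholds, by the following result.

**Proposition 10.** *Let $K=1$. Suppose that $F$ contains a pure state and that some pure state lies outside $\operatorname{cl}F$. Then $R^\star(F,\mathcal S_\kappa)=\Theta(\log\kappa)$ as $\kappa\to\infty$, with constants that may depend on $F$.*

*Proof.* Theorem 8 gives the upper bound. Let $\psi\psi^*\in F$. The pure states outside $\operatorname{cl}F$ form a nonempty relatively open set, so one of them is spanned by $\psi+\xi$ for some $\xi\perp\psi$. For $\kappa\ge2$, set
$$\phi_z=\psi+z\xi,\qquad b=1+\xi^*\xi,\qquad\rho_z=\phi_z\phi_z^*+\tfrac b{\kappa-1}I .$$
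This is an analytic family with $\rho_0\succeq\psi\psi^*$. On the unit circle, $\bar\rho_z\in\mathcal S_\kappa$ and $\operatorname{Tr}\rho_z\le b(1+d)$.

By compactness, there are $\delta>0$ and an arc $J$ around $1$ such that $\langle\phi_z,\sigma\phi_z\rangle/b\le1-\delta$ for all $z\in J$ and $\sigma\in\operatorname{cl}F$. On $\phi_z^\perp$, the eigenvalues of $\bar\rho_z$ are at most $1/\kappa$. Therefore $E_F^\star(\bar\rho_z)\ge\delta\log\kappa-\log d$ on $J$. Apply (2) with $\omega$ uniform on the unit circle. A tester with ratio $R$ on $\mathcal S_\kappa$ must satisfy
$$\omega(J)\,(\delta\log\kappa-\log d)\le R\log\big(b(1+d)\big).\qquad∎$$

## 5 No complexity beyond spectral properties

### 5.1 Property testing

**Theorem 11.** *For every nonempty $F\subseteq\mathcal S$, the following statements are equivalent.*

1. *$F$ admits a complexity.*
2. *$R^\star(F)=1$.*
3. *$\operatorname{cl}F$ is spectral.*

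*Proof.* Statement 1 implies statement 2 by definition. If $\operatorname{cl}F$ is spectral, Lemma 3 and part 1 of Lemma 4 show that the plug-in tester has $E_T\ge E^\star_F$. So statement 3 implies statement 1.

Suppose now that $\operatorname{cl}F$ is not spectral. Then there are $\sigma^0\in\operatorname{cl}F$ and Hermitian matrices $G_k$ such that the curve
$$\gamma(s)=\big(e^{isG_k}\sigma^0_ke^{-isG_k}\big)_k$$
satisfies $\gamma(1)\notin\operatorname{cl}F$. The function $h(s)=\min_{\tau\in\operatorname{cl}F}\|\gamma(s)-\tau\|^2$ is Lipschitz and nonconstant. It therefore has a nonzero derivative at some point $s_0$.

Let $\sigma\in\operatorname{cl}F$ be a nearest point to $\gamma(s_0)$. The function $s\mapsto\|\gamma(s)-\sigma\|^2$ lies above $h$ and equals it at $s_0$, so their derivatives agree there. Since $\|\gamma(s)\|$ is constant,
$$0\ne h'(s_0)=-2i\sum_k\operatorname{Tr}\big(G_k[\gamma_k(s_0),\sigma_k]\big).$$
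Hence some $Y_k=\gamma_k(s_0)-\sigma_k$ does not commute with $\sigma_k$.

For $\tau\in\operatorname{cl}F$, expanding $\|\gamma(s_0)-\tau\|^2\ge\|\gamma(s_0)-\sigma\|^2$ gives
$$\sum_k\operatorname{Tr}Y_k(\tau_k-\sigma_k)\le\tfrac12\|\tau-\sigma\|^2 .$$
Thus $N_k=Y_k-\operatorname{Tr}(\sigma_kY_k)I$ defines a normal at $\sigma$, and some $N_k$ does not commute with $\sigma_k$. Theorem 7 gives $R^\star(F)>1$. ∎

The sufficiency of the spectral condition is in substance due to Keyl and Werner (2001). The distance argument that produces the normal is the one behind the flow invariance theorem of Bony and Brezis (Brezis, 1970). The only spectral singleton for $K=1$ is $\{I/d\}$, so the non-existence result of Ferrezuelo-Oteo et al. (2026) is a special case of Theorem 11.

### 5.2 Identification with a fixed number of copies

Let $(\mathcal D_i)$ be a finite family of at least two disjoint nonempty subsets of $\mathcal S$ with dense union. As in Degenne (2023), assume that each set is the interior of its closure, here relative to $\mathcal S$. An algorithm measures $n$ copies and must return the index of the set containing $\rho$. It is *consistent* if its error probability tends to zero at every $\rho\in\bigcup_i\mathcal D_i$.

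**Corollary 12.** *One consistent algorithm has the largest error exponent among consistent algorithms at every full-rank $\rho\in\bigcup_i\mathcal D_i$ if and only if all the sets $\mathcal D_i$ are spectral.*

*Proof.* Let $F_i=\bigcup_{j\ne i}\mathcal D_j$. The complement of $\operatorname{cl}F_i$ is open, contains $\mathcal D_i$, and is contained in $\operatorname{cl}\mathcal D_i$. It therefore equals $\mathcal D_i$.

For a consistent algorithm, the event "the answer is not $i$" is a valid tester for $F_i$. So the error exponent at a full-rank $\rho\in\mathcal D_i$ is at most $E^\star_{F_i}(\rho)$.

This value can be approached. Obtain a preliminary answer from Keyl's estimate on $\lceil\sqrt n\rceil$ copies, and run the tester of Theorem 1 for $F_i$ against $\rho$ on the other copies. Return $i$ if the tester rejects, and the preliminary answer otherwise. This algorithm is consistent, and it errs at $\rho$ only if the tester accepts.

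An algorithm that is optimal everywhere thus gives each $F_i$ a complexity. Theorem 11 then shows that each $\mathcal D_i$ is spectral. Conversely, suppose that these sets are spectral. Return the index of the set containing $\hat\rho_n$, or any index if there is none. By Theorem 2 and part 1 of Lemma 4, this algorithm is consistent and attains $E^\star_{F_i}$ on $\mathcal D_i\cap\mathcal S_+$. ∎

### 5.3 Identity testing at almost every alternative

Theorem 11 provides alternatives at which a given tester is suboptimal. For identity testing, almost all alternatives are of this kind.

**Theorem 13.** *Let $K=1$ and $\sigma\ne I/d$. Every valid tester for $\{\sigma\}$ satisfies $E_T(\rho)<D(\sigma\|\rho)$ for Lebesgue-almost every $\rho\in\mathcal S_+$.*

The proof is in Appendix C. We write $\rho$ as the normalization of $AA^*$. Near almost every $A$, the nonnegative gap $D-E_T$ is strictly subharmonic along a suitable complex direction, and this forces its zero set to be null.

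### 5.4 Tomography

Let $K=1$. A *learner* $M$ measures $n$ copies and returns a state $\tilde\rho_n$. It is *consistent* if $\tilde\rho_n\to\rho$ in probability for every $\rho\in\mathcal S$. Its rate is
$$I_M(\sigma\|\rho)=\lim_{r\downarrow0}\liminf_n-\tfrac1n\log\mathbb P_\rho\big(\|\tilde\rho_n-\sigma\|<r\big).$$
This equals the rate function whenever a large deviation principle holds.

Keyl (2006) asked whether his procedure has the fastest possible decay of error probabilities. Grootveld, Maloney, Pollack and Wu (2026) proved that it does among unitarily covariant learners. They also showed that non-covariant learners can reach the relative entropy. The next result holds without covariance.

**Theorem 14.** *Let $M$ be any consistent learner and let $\sigma\in\mathcal S$.*

1. *If $I_M(\sigma\|\rho)>D_R(\sigma\|\rho)$ for some $\rho\in\mathcal S_+$, then $I_M(\sigma\|\rho^{(z)})<D_R(\sigma\|\rho^{(z)})$ for one of the rotations of Theorem 6. In particular, no learner dominates Keyl's on $\mathcal S\times\mathcal S_+$.*
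2. *If $\sigma\ne I/d$, then $I_M(\sigma\|\rho)<D(\sigma\|\rho)$ for almost every $\rho$.*

*Proof.* By consistency, there are radii $r_n\to0$ such that the event $\|\tilde\rho_n-\sigma\|<r_n$ defines a valid tester $T$ for $\{\sigma\}$. This tester satisfies $E_T\ge I_M(\sigma\|\cdot)$. Part 2 now follows from Theorem 13.

If part 1 failed, the continuous function $z\mapsto E_T(\rho^{(z)})$ would be at least $D_R(\sigma\|\rho)$ on the whole circle, and strictly larger at $z=1$. Its average would contradict Theorem 6. ∎

## 6 Conclusion

Hoeffding's theorem extends to a quantum property exactly when the closure of that property is spectral. For other properties, the plug-in tester loses at most a factor $c(\kappa)$ on states of condition number at most $\kappa$. No smaller factor is possible for two-sample testing. Over all full-rank alternatives, the optimal factor for identity testing is the condition number of the reference state.

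We have not computed the exact ratio for every property. For separability, we know only that it has order $\log\kappa$. In tomography, we showed that Keyl's rate function is undominated, but we did not describe all attainable rate functions. Finally, our results keep the dimension fixed while $n$ grows. It would be useful to know how many copies are needed before these gaps appear.

## Appendix A. Proofs for Section 2

We prove Lemma 4. Both divergences are additive over sources, so we may assume $K=1$.

**Part 2.** Work in an ordered eigenbasis of $\sigma$ and let $\ell_j=(\log\rho)_{jj}$. Jensen's inequality gives $\ell_j\le\log\rho_{jj}$, and the Cholesky factorization gives $p_j\le\rho_{jj}$. Also $\sum_j\ell_j=\log\det\rho=\sum_j\log p_j$. Therefore
$$
\begin{aligned}
D(\sigma\|\rho)-D_R(\sigma\|\rho)&=\sum_jx_j(\log p_j-\ell_j)=\sum_j(x_1-x_j)(\ell_j-\log p_j)\\
&\le\sum_j(x_1-x_j)\log\frac{\rho_{jj}}{p_j}\le(\kappa(\sigma)-1)\sum_jx_j\log\frac{\rho_{jj}}{p_j}.
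\end{aligned}
$$
The last sum equals $D_R(\sigma\|\rho)-\mathrm{KL}(x\|(\rho_{jj})_j)$, which is at most $D_R(\sigma\|\rho)$.

**Parts 1 and 3.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\rho$. Let $P_m$ be the projection onto the first $m$ eigenvectors of $\sigma$, and set
$$a_m=\sum_{j\le m}\log\lambda_j-\operatorname{Tr}(P_m\log\rho),\qquad b_m=\sum_{j\le m}\log\lambda_j-\log\Delta_m .$$
We have $a_d=b_d=0$. Summation by parts gives
$$
\begin{aligned}
D(\sigma\|\rho)&=\mathrm{KL}(x\|\lambda)+\sum_{m<d}(x_m-x_{m+1})a_m,\\
D_R(\sigma\|\rho)&=\mathrm{KL}(x\|\lambda)+\sum_{m<d}(x_m-x_{m+1})b_m .
\end{aligned}
$$
We claim that $0\le a_m\le c(\kappa)b_m$ for every $\kappa>\kappa(\rho)$. Part 3 follows from the claim, because $c$ is continuous and $c\ge1$. Part 1 follows too: the claim gives $b_m\ge0$, and $\mathrm{KL}(x\|\lambda)=D(\sigma'\|\rho)$ when $\sigma'$ has eigenvalues $x$ in the ordered eigenbasis of $\rho$.

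To prove the claim, fix $m<d$ and work in that eigenbasis of $\rho$. Let $W$ be the unitary whose columns are the ordered eigenvectors of $\sigma$. Let $w_j=(P_m)_{jj}\in[0,1]$, so that $\sum_jw_j=m$. Draw a random set $S\subseteq[d]$ of size $m$ with probability
$$|\det W_{S,[m]}|^2=|\det W_{S^c,[m]^c}|^2 .$$
The equality is Jacobi's identity for complementary minors. The probabilities sum to one by the Cauchy–Binet formula.

For a positive vector $y$, the same formula shows that $\mathbb E\prod_{j\in S}y_j$ is the determinant of the compression of $\operatorname{diag}(y)$ to the range of $P_m$. Likewise, $\mathbb E\prod_{j\notin S}y_j$ is the determinant of its compression to the kernel of $P_m$. The inequality $\log\det X\le\operatorname{Tr}(X-I)$ then gives
$$\log\mathbb E\prod_{j\in S}y_j\le\sum_jw_j(y_j-1),\qquad\log\mathbb E\prod_{j\notin S}y_j\le\sum_j(1-w_j)(y_j-1).\tag{6}$$

Let $h_j=|\log(\lambda_j/\lambda_m)|$. Using $|S|=\sum_jw_j=m$ and $\Delta_m=\mathbb E\prod_{j\in S}\lambda_j$, we obtain
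$$a_m=\sum_{j\le m}(1-w_j)h_j+\sum_{j>m}w_jh_j\ge0,\qquad e^{-b_m}=\mathbb E\Big[\prod_{j\le m,\;j\notin S}e^{-h_j}\prod_{j>m,\;j\in S}e^{-h_j}\Big].$$
Since $h_1+h_d<\log\kappa$, there is $\theta\in(0,1)$ such that $h_1\le\theta\log\kappa$ and $h_d\le(1-\theta)\log\kappa$. Hölder's inequality with exponents $1/\theta$ and $1/(1-\theta)$, followed by (6), gives
$$b_m\ge\theta\sum_{j\le m}(1-w_j)\big(1-e^{-h_j/\theta}\big)+(1-\theta)\sum_{j>m}w_j\big(1-e^{-h_j/(1-\theta)}\big).$$
By concavity, $1-e^{-s}\ge s/c(\kappa)$ for $0\le s\le\log\kappa$. Applying this to each term gives $b_m\ge a_m/c(\kappa)$. ∎

## Appendix B. Proofs for Section 3

We prove the estimates (5). The implied constants depend on $\sigma$, $N$, $C$ and $R$, but not on $z$.

Since $\operatorname{Tr}(\sigma N)=0$, cyclicity of the trace gives
$$\operatorname{Tr}\rho_z=\operatorname{Tr}(\sigma e^{tN})=1+\tfrac12Vt^2+O(|t|^3),\qquad\operatorname{Tr}(N\bar\rho_z)=Vt+O(t^2).$$
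This proves the first estimate.

The second estimate is immediate if $t\le0$ or if $E_F^\star(\bar\rho_z)\ge RVt^2$. Otherwise, let $\tau\in\operatorname{cl}F$ attain the minimum, so that $D(\tau\|\bar\rho_z)<RVt^2$. Then the range of $\tau$ lies in that of $\rho_z$. Pinsker's inequality and $\|\bar\rho_z-\sigma\|=O(|z|)$ give $\|\tau-\sigma\|=O(|z|)$. By (3),
$$\operatorname{Tr}(N\tau)\le O(|z|^2).\tag{7}$$

The range of $\rho_z$ is the image of the range of $\sigma$ under $e^{zN/2}$. Gram–Schmidt orthonormalization gives isometries $W_z$ onto that range which are smooth in the real and imaginary parts of $z$. For real $s$, the function
$$g(z,s)=\log\operatorname{Tr}\exp\big(\log(W_z^*\bar\rho_zW_z)-sW_z^*NW_z\big)$$
is smooth, because $W_z^*\bar\rho_zW_z$ is positive definite. It satisfies
$$g(z,0)=0,\qquad\partial_sg(z,0)=-\operatorname{Tr}(N\bar\rho_z),\qquad\partial_s^2g(0,0)=B .$$
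The last identity follows from Duhamel's formula and $\operatorname{Tr}(\sigma N)=0$. Taylor's theorem gives
$$g(z,s)=-sVt+\tfrac12Bs^2+O\big((|z|+|s|)^3\big).$$

The Gibbs variational inequality, applied on the range of $\rho_z$, reads
$$D(\tau\|\bar\rho_z)\ge-s\operatorname{Tr}(N\tau)-g(z,s).$$
Take $s=Rt>0$ and use (7). We get $D(\tau\|\bar\rho_z)\ge(RV-\frac12R^2B)t^2-O(|z|^3)$. ∎

## Appendix C. Proofs for Section 5

The following lemma is a special case of known results on level sets of functions whose Laplacian is a measure (Ambrosio et al., 2020). We include a direct proof.

**Lemma 15.** *Let $w\ge0$ be continuous on an open subset of $\mathbb C$. Suppose that $w(z)-\beta|z|^2$ is subharmonic for some $\beta>0$. Then $\{w=0\}$ has Lebesgue measure zero.*

*Proof.* Let $\mu$ be the distributional Laplacian of $w$, which is a locally finite positive measure. Suppose that the zero set has positive measure. By Lebesgue differentiation, it contains a density point $z_0$ at which $\mu(\mathbb D_r)=O(r^2)$, where $\mathbb D_r$ is the disc of radius $r$ around $z_0$.

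Since $w(z_0)=0$, Jensen's formula shows that the mean of $w$ on $\partial\mathbb D_r$ is
$$\frac1{2\pi}\int_0^r\mu(\mathbb D_s)\,\frac{ds}s=O(r^2).$$
Hence the mean of $w$ on $\mathbb D_{2r}$ is $O(r^2)$. Nonnegativity and the sub-mean inequality on discs of radius $r$ give $\sup_{\mathbb D_r}w=O(r^2)$. Because $z_0$ is a density point of the zero set, the mean of $w$ on $\mathbb D_r$ is then $o(r^2)$.

On the other hand, $w(z)-\beta|z-z_0|^2$ is subharmonic and vanishes at $z_0$. The same mean is therefore at least $\beta r^2/2$, a contradiction. ∎

**Proof of Theorem 13.** For an invertible $d\times d$ matrix $A$, define
$$v(A)=\operatorname{Tr}\sigma\big(\log\sigma-\log(AA^*)\big),\qquad w(A)=u_T(AA^*)+v(A).$$
Then $w(A)=D(\sigma\|\rho)-E_T(\rho)$ for $\rho=AA^*/\operatorname{Tr}(AA^*)$. This function is continuous, and it is nonnegative by Theorem 1. The map $A\mapsto\rho$ is a smooth submersion onto $\mathcal S_+$, so it suffices to show that $\{w=0\}$ is null.

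Since $\sigma\ne I/d$, the invertible matrices $A_0$ with $\operatorname{Tr}(\sigma A_0A_0^*)\ne\operatorname{Tr}(A_0A_0^*)/d$ form an open set of full measure. Fix one of them. Let $(e_i)$ be an eigenbasis of $X=A_0A_0^*$, with eigenvalues $(\lambda_i)$. The diagonal of $\sigma$ in this basis is not constant, so there are $i,j$ with $\sigma_{ii}>\sigma_{jj}$.

Set $Y=e_je_i^*A_0$ and $X_z=(A_0+zY)(A_0+zY)^*$. The matrix $X_z$ differs from $X$ only in the block indexed by $(i,j)$, which becomes
$$\begin{pmatrix}\lambda_i&\bar z\lambda_i\\ z\lambda_i&\lambda_j+|z|^2\lambda_i\end{pmatrix}.$$
Expanding the resolvent in $\log X_z=\int_0^\infty\big[(1+s)^{-1}I-(X_z+sI)^{-1}\big]ds$ gives
$$(\log X_z)_{ii}=\log\lambda_i-\chi|z|^2+o(|z|^2),\qquad\chi=\int_0^\infty\frac{\lambda_i^2\,ds}{(\lambda_i+s)^2(\lambda_j+s)}>0 .$$
The determinant of the block is constant, so $(\log X_z)_{jj}$ changes by the opposite amount. The off-diagonal entries of $\log X_z$ average to zero over each circle $|z|=r$, because rotating $z$ conjugates $X_z$ by a phase on $e_j$. The mean of $v(A_0+zY)$ over that circle is thus
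$$v(A_0)+\chi(\sigma_{ii}-\sigma_{jj})r^2+o(r^2).$$
Hence the smooth function $v$ has a strictly positive Laplacian in the complex direction $Y$ at $A_0$. By continuity, that Laplacian is at least some $4\beta>0$ on a neighborhood of $A_0$.

By (1) and continuity, $A\mapsto u_T(AA^*)$ is subharmonic along every complex line in this neighborhood. Lemma 15 therefore applies to $w$ on each line parallel to $Y$. By Fubini's theorem, $\{w=0\}$ is null in the neighborhood. Countably many such neighborhoods cover our open set of full measure, which completes the proof. ∎
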